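\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Ncv}{\mathsf{N}_K}
\newcommand{\Nsc}{\mathsf{N}^{\mathrm{sc}}_K}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\conv}{conv}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the number of iterations in stochastic smooth convex optimization with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many iterations a stochastic approximation method needs in order to reach (near) optimal oracle complexity in a fixed dimension $d\ge3$. The objective is a smooth convex expectation plus a convex regularizer. The noise is multiplicative: the sampled gradients are Lipschitz with a square integrable random modulus. For a tolerance $\epsilon$, the methods of Jofr\'e and Thompson use $\mathcal{O}(\epsilon^{-1/2})$ iterations on convex problems and $\mathcal{O}(\ln\epsilon^{-1})$ on strongly convex ones. We show that the number needed does not depend on $\epsilon$. On the smooth convex class, the best oracle complexity of a method with $K$ iterations is $\epsilon^{-p+o(1)}$, where
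$$p=\max\Big\{2,\ \frac{1}{1-(1-2/d)^K}\Big\}.$$
For $d\neq4$, the optimal complexity $\mathcal{O}(\epsilon^{-2})$ is attainable if and only if $K\ge\ln2/\ln\frac{d}{d-2}\approx0.347\,d$. On the $c$-strongly convex class the exponent is $\max\{1,d/(2K)\}$. Every $K>d/2$ attains the sharp value $(1+o(1))\sigma_*^2/(2c\epsilon)$, where $\sigma_*^2$ bounds the variance at the solution. Our methods evaluate each sample at no more than two points, and our lower bounds allow any reuse of samples. With one point per sample, the first class requires at least $d/2$ iterations and the second an unbounded number.
\end{abstract}

\section{Introduction}

We study the regularized stochastic optimization problem
\begin{equation}\label{problem}
g^*:=\min_{x\in X}\{g(x):=f(x)+\varphi(x)\},\qquad f(x):=\esp F(x,\xi).
\end{equation}
The closed convex set $X\subset\re^d$ and the continuous convex function $\varphi:X\to\re$ are known. The function $f:\re^d\to\re$ is convex. It is accessible only through sampled gradients $\nabla F(x,\xi_i)$, where $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$. The goal is a point $\hat x\in X$ with $\esp[g(\hat x)-g^*]\le\epsilon$.

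A stochastic approximation (SA) method requests a batch of gradients, inspects the answers and decides where to request the next batch. Its \emph{oracle complexity} is the total number of gradients. Its \emph{iteration complexity} is the number of batches, which is the part of the cost that parallel sampling cannot remove. We are interested in the trade-off between the two when $d\ge3$ is fixed and $\epsilon\to0$.

\subsection{Oracle assumptions}

Let $\sigma(x)^2:=\esp\norm{\nabla F(x,\xi)-\nabla f(x)}^2$. We work under the condition by which Jofr\'e and Thompson \cite[Lemma 1]{JT} model multiplicative noise.

\begin{assump}[Multiplicative noise]\label{assump}
The function $F(\cdot,\xi)$ is differentiable on $\re^d$, $\esp\nabla F(\cdot,\xi)=\nabla f$, and
\begin{equation}\label{lipschitz}
\norm{\nabla F(x,\xi)-\nabla F(y,\xi)}\le\mathsf{L}(\xi)\norm{x-y}\quad\forall x,y\in\re^d,\qquad\esp[\mathsf{L}(\xi)^2]\le L^2.
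\end{equation}
Moreover, $0\in X$ and some solution $x^*$ of \eqref{problem} satisfies $\norm{x^*}\le D$, $\sigma(x^*)\le\sigma_*$ and $\norm{\nabla f(x^*)}\le G$. The positive numbers $L,D,\sigma_*,G$ are known.
\end{assump}

Condition \eqref{lipschitz} has two consequences. The first is the growth bound
\begin{equation}\label{growth}
\sigma(x)\le\sigma_*+L\norm{x-x^*},
\end{equation}
which allows heavy tails and unbounded variance. The analysis of \cite{JT} uses only a bound of this kind on the noise. The second consequence is that one sample makes almost the same error at two nearby points. We will see that this correlation changes the iteration complexity.

\begin{definition}\label{def:method}
A \emph{$K$-iteration method} submits $K$ successive lists of \emph{calls} $(x,i)\in\re^d\times\mathbb{N}$. After each list it receives the vectors $\nabla F(x,\xi_i)$. The lists and the output $\hat x\in X$ may depend in any measurable way on earlier answers and on a random seed. We denote by $\Ncv(\epsilon)$ the least $n$ such that some $K$-iteration method never makes more than $n$ calls and has $\esp[g(\hat x)-g^*]\le\epsilon$ whenever Assumption \ref{assump} holds. We write $\Nsc(\epsilon)$ for the same quantity when $f$ is also $c$-strongly convex, for a known $c\in(0,L)$.
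\end{definition}

Calls outside $X$ are allowed, as they are in the accelerated method of \cite{JT}. Our upper bounds hold for all $X$ and $\varphi$. Our lower bounds are for $X=\re^d$ and $\varphi\equiv0$. We require convexity of $f$ only. Convexity of each $F(\cdot,\xi)$ is assumed in \cite{JT} but is not used in the proofs there; we return to it in Remark \ref{rem:convex}.

\subsection{Related work and contributions}

With no limit on iterations, the optimal oracle complexity is of order $\epsilon^{-2}$ on the convex class and $\epsilon^{-1}$ on the strongly convex class. We call a complexity \emph{near optimal} if it exceeds these by at most a power of $\ln\epsilon^{-1}$. The guiding question of \cite{JT}, labelled (\textsf{Q}) there, asks for the fewest iterations compatible with a (near) optimal oracle complexity. Dynamic sampling gives $\mathcal{O}(\epsilon^{-1/2})$ and $\mathcal{O}(\ln\epsilon^{-1})$ iterations on the two classes, for bounded variance \cite{GL,BCNW} and for multiplicative noise \cite{JT}.

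The lower bounds that make such rates optimal, also for parallel methods \cite{Nem,WWSMS,DG}, need a dimension that grows with $\epsilon^{-1}$. Dimension-dependent methods, such as that of \cite{CJJ} for nonsmooth problems, still use a power of $\epsilon^{-1}$ iterations. In fixed dimension, cutting planes with averaged gradients use $\mathcal{O}(\ln\epsilon^{-1})$ iterations; see, e.g., \cite{FGV}.

The closest work is by Duchi, Ruan and Yun \cite{DRY}; see also \cite{STU}. They consider Lipschitz convex and smooth strongly convex functions, with independent noise in each call. They nearly attain the sequential rates with $\mathcal{O}(d\ln\ln n)$ rounds of $n$ calls. For smooth strongly convex functions, their lower bound shows that no fixed number of rounds attains the rate $n^{-1}$. Loginov et al.\ \cite{Log} study the number of rounds for noisy function values under higher-order smoothness. To our knowledge, (\textsf{Q}) has not been considered in fixed dimension for the oracle \eqref{lipschitz}. Our answer is the following.

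\begin{quote}
\emph{Under multiplicative noise, the least number of iterations compatible with a near optimal oracle complexity is
$$K_d:=\Big\lceil\frac{\ln2}{\ln(d/(d-2))}\Big\rceil$$
on the smooth convex class and $\lceil d/2\rceil$ on the strongly convex class. Neither number can be attained by a method that evaluates each sample only once.}
\end{quote}

In fact we find the exponent of the oracle complexity for every $K$.

(i) \textsf{Smooth convex problems}. Set
\begin{equation}\label{alpha}
\beta:=1-\frac2d,\qquad\alpha:=\frac{\beta^K}{1-\beta^K}.
\end{equation}
If $\alpha<1$, then $\Ncv(\epsilon)$ is of order $\epsilon^{-2}$, with no logarithmic factor. If $\alpha\ge1$, then $\Ncv(\epsilon)=\epsilon^{-1-\alpha+o(1)}$. See Theorems \ref{thm:upper} and \ref{thm:lower}. For example, $\mathcal{O}(\epsilon^{-2})$ calls require exactly $1$ iteration in $\re^3$, $4$ iterations in $\re^{10}$ and $35$ iterations in $\re^{100}$.

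(ii) \textsf{Smooth strongly convex problems}. If $K>d/2$, then $\Nsc(\epsilon)=(1+o(1))\sigma_*^2/(2c\epsilon)$. If $K\le d/2$, then $\Nsc(\epsilon)$ equals $\epsilon^{-d/(2K)}$ up to a factor $\mathcal{O}(\ln^2\epsilon^{-1})$, and an exact oracle already requires that power of $\epsilon$. See Theorem \ref{thm:strong}. Thus the obstruction of \cite{DRY} disappears under \eqref{lipschitz}. The leading constant involves only the variance at the solution, which is a sharp form of the variance localization in \cite{JT}.

The exponent in (i) has a simple heuristic. Suppose that $f$ resembles a cone of slope $\gamma$, whose apex is known to within $r_{k-1}$ before iteration $k$. At distance $r_k$ from the apex the curvature is $\gamma/r_k$. A difference of two gradients of one sample measures curvature with noise of order one. So $n$ calls resolve the scale $r_k$ when $n(r_k/r_{k-1})^d\approx(r_k/\gamma)^2$. With $r_0=1$ and $r_K=\gamma=\sqrt\epsilon$, this gives $n\approx\epsilon^{-1-\alpha}$. The main difficulty is that the level sets of a convex function may have $d$ very different widths, in directions that change with the level. We handle this with a potential function of those widths.

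Several ingredients are borrowed. Evaluating one sample at two points is the basis of variance reduced methods \cite{JZ}. Summing such differences over dyadic scales is Heinrich's multilevel method \cite{Hei}. Truncation for heavy tails is in the spirit of \cite{Cat}. Our lower bounds hide the solution in nested balls, as in \cite{DRY,STU}, and use Bernoulli masks, as in \cite{ACD}.

The results concern information only. We make no claim about arithmetic cost, and the unspecified constants may grow exponentially in $d$ or faster.

Section \ref{sec:prelim} collects notation and three lemmas. Sections \ref{sec:convex} and \ref{sec:strong} treat the two classes. Two standard proofs are given in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\ball$ for the closed Euclidean unit ball, $B(z,r):=z+r\ball$, $a\vee b:=\max\{a,b\}$ and $a\wedge b:=\min\{a,b\}$. Matrix norms are spectral. The letter $C$ denotes constants that may change from line to line and never depend on $\epsilon$ or on the unknown $F$. The tolerance $\epsilon$ is assumed sufficiently small. Whenever an algorithm chooses a point from a compact set, a measurable selection is understood.

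For a nonempty compact convex set $Q$ and $1\le i\le d$, let $\rho_i(Q)$ be the largest radius of an $i$-dimensional Euclidean ball contained in $Q$. These \emph{inner radii} are translation invariant, positively homogeneous and monotone under inclusion. For an ellipsoid $m+A\ball$ they are the singular values of $A$. John's theorem, applied in the affine hull of $Q$, reads as follows.

\begin{lemma}[John \cite{John}]\label{lem:john}
There are $m\in\re^d$ and a symmetric matrix $A\succeq0$ such that $m+A\ball\subset Q\subset m+dA\ball$. In particular, the \emph{John ellipsoid} $m+A\ball$ satisfies $\rho_i(m+A\ball)\ge\rho_i(Q)/d$ for all $i$.
\end{lemma}

\begin{lemma}[Truncated mean]\label{lem:mean}
Let $T_1,\ldots,T_n$ be i.i.d.\ real random variables with $\esp T_1^2\le v^2$, where $v>0$. Set $\hat T:=n^{-1}\sum_iT_i\mathbf{1}\{|T_i|\le v\sqrt n\}$. Then
$\esp\exp\big(\sqrt n\,|\hat T-\esp T_1|/v\big)\le2e^2$.
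\end{lemma}

\begin{lemma}[Statistical lower bounds]\label{lem:stat}
Let $X=\re^d$ and $\varphi\equiv0$. For every $K$,
$$\Ncv(\epsilon)\ge\frac{\sigma_*^2D^2}{16\pi^2\epsilon^2},\qquad
\Nsc(\epsilon)\ge\frac{\sigma_*^2}{2c\epsilon}-\frac{\pi^2\sigma_*^2}{c^2D^2}.$$
\end{lemma}

\section{Smooth convex optimization with multiplicative noise}\label{sec:convex}

For the upper bound we divide $x$ by $D$ and $g$ by $LD^2+(\sigma_*+G)D$. We may then assume $D=1$, $L\le1$ and $\sigma_*+G\le1$, and constants depend only on $d$ and $K$. Recall $\alpha$ from \eqref{alpha} and set
$$\alpha_0:=\alpha\wedge1,\qquad t_j:=2^{-j},\qquad\tau:=t_J,$$
where $J$ is the least integer with $t_J\le\sqrt\epsilon$.

The method compares averages of $g$ over ellipsoids. We identify $\theta=(m,A)\in\re^{d\times(d+1)}$ with the map $\theta(w):=m+Aw$. For a nonempty compact convex set $Y\subset X\cap\ball$, define
$$\Theta(Y):=\{\theta:\theta(\ball)\subset Y\},\qquad\bar g(\theta):=\esp g(\theta(w)),$$
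where $w$ is uniform on $\ball$. The set $\Theta(Y)$ is compact and convex. For a nonempty compact convex $Q\subset Y$, put
\begin{equation}\label{width}
V_j(Y,Q):=\prod_{i=1}^d\frac{\rho_i(Y)\vee t_j}{\rho_i(Q)\vee t_j},\qquad
W(Y,Q):=\Big(\frac\tau e\Big)^{\alpha-\alpha_0}\max_{0\le j\le J}t_j\big[t_j^2V_j(Y,Q)\big]^{\frac1{2\alpha_0}}.
\end{equation}
The number $V_j$ compares the volumes of $Y$ and $Q$ at resolution $t_j$, and $\epsilon W$ will serve as a confidence width. Note that $W(Y,Y)\le1$ and that, for $h\in(0,1]$,
\begin{equation}\label{scaling}
\rho_i(Q')\ge h\rho_i(Q)\ \ \forall i\quad\Longrightarrow\quad W(Y,Q')\le h^{-d/(2\alpha_0)}W(Y,Q).
\end{equation}
The constant $\eta\in(0,1]$ in Algorithm \ref{alg:convex} is fixed in Proposition \ref{prop:potential}.

\begin{algorithm}[h]
\caption{Localization with paired samples}\label{alg:convex}
\begin{algorithmic}[1]
\STATE INITIALIZATION: $Y_0:=X\cap\ball$.
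\STATE ITERATIVE STEP ($k=1,\ldots,K$): With fresh samples, compute the estimate $\hat g_k$ of Proposition \ref{prop:estimate} for $Y=Y_{k-1}$. Set $\omega_k(\theta):=\eta\epsilon W(Y_{k-1},\theta(\ball))$, and let $\hat\theta_k=(\hat x_k,\hat A_k)$ attain
$$\mu_k:=\min_{\theta\in\Theta(Y_{k-1})}\{\hat g_k(\theta)+2\omega_k(\theta)\}.$$
For $x\in Y_{k-1}$ write $\theta^x:=\big(\frac12(x+\hat x_k),\frac12\hat A_k\big)\in\Theta(Y_{k-1})$. Set
\begin{equation}\label{test}
Y_k:=\conv\Big(\{\hat x_k\}\cup\{x\in Y_{k-1}:\hat g_k(\theta^x)-\omega_k(\theta^x)\le\mu_k\}\Big).
\end{equation}
\STATE OUTPUT: $\hat x_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Derivation of an error bound}

Let $n(\epsilon):=\epsilon^{-2}$ if $\alpha<1$, and $n(\epsilon):=\epsilon^{-1-\alpha}\ln^6(\epsilon^{-1})$ if $\alpha\ge1$. Constants that may also depend on $\eta$ are written $C_\eta$.

\begin{proposition}\label{prop:estimate}
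Let $\eta\in(0,1]$ and let $Y\subset X\cap\ball$ be nonempty, compact and convex. One iteration with at most $C_\eta n(\epsilon)$ calls yields a continuous function $\hat g:\Theta(Y)\to\re$ such that
\begin{equation}\label{estimate}
|\hat g(\theta)+b-\bar g(\theta)|\le\eta\epsilon W(Y,\theta(\ball))+Z\qquad\forall\theta\in\Theta(Y).
\end{equation}
Here $b\in\re$ and $Z\ge0$ do not depend on $\theta$, and $\esp Z\le C_\eta\epsilon$. Each sample is used in at most two calls.
\end{proposition}

\begin{proof}
\emph{Step 1: a telescoping sum.} Let $o+A_Y\ball$ be the John ellipsoid of $Y$ and set $R:=dA_Y+\tau I$. Then $Y\subset o+R\ball$, and the $i$-th singular value of $R$ is at most $d\rho_i(Y)+\tau\le d+1$. Define
$$\Gamma_j:=(R^{-2}+t_j^{-2}I)^{-1/2}\quad(0\le j\le J),\qquad\Gamma_{-1}:=\Gamma_0.$$
These matrices commute with each other and with $R$. They satisfy
\begin{equation}\label{gamma}
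\Gamma_j\preceq R,\qquad\Gamma_j\preceq t_jI,\qquad\Gamma_j\preceq\Gamma_{j-1}\preceq2\Gamma_j,\qquad\norm{\Gamma_j^{-1}R}\le C2^j.
\end{equation}

Fix $\theta=(m,A)\in\Theta(Y)$. Then $\norm{R^{-1}(m-o)}\le1$ and $\norm{R^{-1}A}\le1$. For $0\le j\le J$, round the entries of $\Gamma_j^{-1}\theta$ to adjacent integers, independently and without bias, and multiply the result by $\Gamma_j$. This gives a random $\theta_j$ with $\esp\theta_j=\theta$. Let $\tilde\theta_j$ be a second such rounding and set $\theta_{-1}:=(o,0)$. Take $w,w',w''$ uniform on $\ball$ and $s$ uniform on $[0,1]$. All these variables are independent. Put
$$U:=\theta(w),\quad U_j:=\theta_j(w)+\Gamma_jw',\quad\tilde U_j:=\tilde\theta_j(w)+\Gamma_jw'',\quad U_j^s:=(1-s)U_{j-1}+sU_j.$$
By \eqref{gamma}, for $0\le j\le J$,
\begin{equation}\label{close}
U_{j-1},\ U_j,\ \tilde U_j,\ U_j^s\ \in\ U+C\Gamma_j\ball.
\end{equation}
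Since $\esp[U_J|w]=U$ and $\nabla f$ is $1$-Lipschitz, $|\esp f(U_J)-\esp f(U)|\le C\tau^2\le C\epsilon$. The number $b:=\esp f(U_{-1})$ does not depend on $\theta$. For $j\ge1$,
\begin{equation}\label{increment}
\esp f(U_j)-\esp f(U_{j-1})=\esp\big\langle\nabla f(U_j^s)-\nabla f(\tilde U_j),\,U_j-U_{j-1}\big\rangle.
\end{equation}
The term $\nabla f(\tilde U_j)$ contributes nothing, because $U_j-U_{j-1}$ has mean zero given $(w,w'',\tilde\theta_j)$. For $j=0$ we use \eqref{increment} without this term.

Let $I_j(\pi)$ be the conditional expectation of the inner product in \eqref{increment} given the triple $\pi=(\theta_{j-1},\theta_j,\tilde\theta_j)$. It depends on $\pi$ and not otherwise on $\theta$. By the last bound in \eqref{gamma}, at most $e^{C(j+1)}$ triples occur as $\theta$ ranges over $\Theta(Y)$.

\emph{Step 2: one design for all triples.} Let $\mathbf{Q}_j$ be the law of $(x,x')$, where $x$ is uniform on $o+C_0R\ball$ and $x'$ is then uniform on $x+C_0\Gamma_j\ball$. For a large constant $C_0$, its support contains $(U_j^s,\tilde U_j)$, by \eqref{gamma} and \eqref{close}. We claim that the law of $(U_j^s,\tilde U_j)$ given $\pi$ has a density $\mathsf{p}_\pi$ with respect to $\mathbf{Q}_j$, and that
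\begin{equation}\label{density}
\norm{\mathsf{p}_\pi}_\infty\le CV_j(Y,\theta(\ball))
\end{equation}
for every $\theta\in\Theta(Y)$ that can produce $\pi$.

Given $\pi$ and $s$, we have $U_j^s=m'+A'w+\Gamma'w'$ with $\norm{\Gamma_j^{-1}(A'-A)}\le C$ and $(\Gamma')^2\succeq\Gamma_j^2$. Hence the $d\times2d$ matrix $H:=(A',\Gamma')$ satisfies $AA^\top+\Gamma_j^2\preceq CHH^\top$. Every $d$-dimensional orthogonal projection of $(w,w')$ has density at most $C$. So $U_j^s$ has Lebesgue density at most
$$C\det(HH^\top)^{-1/2}\le C\det(AA^\top+\Gamma_j^2)^{-1/2}.$$
Given also $(w,w')$, the point $\tilde U_j$ has density at most $C/\det\Gamma_j$. Therefore $\mathsf{p}_\pi\le C\det R\cdot\det(AA^\top+\Gamma_j^2)^{-1/2}$. Since $\Gamma_j^{-2}\succeq t_j^{-2}I$,
$$\det(AA^\top+\Gamma_j^2)=\det(\Gamma_j^2)\det(I+A^\top\Gamma_j^{-2}A)\ge\det(R^2)\,\frac{\det(t_j^2I+A^\top A)}{\det(t_j^2I+R^2)}.$$
The last quotient depends only on singular values, and \eqref{density} follows because $t_j\ge\tau$.

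\emph{Step 3: the estimator.} The vector field
$$\phi_\pi(x,x'):=\mathsf{p}_\pi(x,x')\,\esp\big[U_j-U_{j-1}\,\big|\,\pi,\ U_j^s=x,\ \tilde U_j=x'\big]$$
is known to the method. For $(x,x')\sim\mathbf{Q}_j$ and an independent sample $\xi$, set
$$T_\pi:=\langle\nabla F(x,\xi)-\nabla F(x',\xi),\phi_\pi(x,x')\rangle,$$
omitting $\nabla F(x',\xi)$ if $j=0$. Then $\esp T_\pi=I_j(\pi)$. We have $\norm{x-x'}\le Ct_j$, $\norm{\phi_\pi}\le Ct_j\mathsf{p}_\pi$ and $\int\mathsf{p}_\pi^2\,d\mathbf{Q}_j\le\norm{\mathsf{p}_\pi}_\infty$. So \eqref{lipschitz} gives
$$\esp T_\pi^2\le v_\pi^2:=Ct_j^4\norm{\mathsf{p}_\pi}_\infty.$$
This holds for $j=0$ too, since $\norm{x}\le C$ implies $\esp\norm{\nabla F(x,\xi)}^2\le C$.

Given $n\ge\epsilon^{-2}$, draw $n_j:=\lceil n/(j+1)^2\rceil$ independent copies of $(x,x',\xi)$ at each level $j$. This is one iteration with at most $Cn$ calls. Let $\hat I_j(\pi)$ be the truncated mean of the resulting copies of $T_\pi$, with $v=v_\pi$. By Lemma \ref{lem:mean} and the count of triples,
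\begin{equation}\label{zeta}
\zeta_j:=\max_\pi\frac{\sqrt{n_j}\,|\hat I_j(\pi)-I_j(\pi)|}{v_\pi}\qquad\text{satisfies}\qquad\esp e^{\zeta_j}\le e^{C(j+1)}.
\end{equation}
Define $\hat g(\theta):=\esp_w\varphi(\theta(w))+\sum_{j=0}^J\esp_\pi\hat I_j(\pi)$, where $\esp_\pi$ averages over the roundings of $\theta$. The rounding probabilities are continuous in $\theta$, so $\hat g$ is continuous. Abbreviate $V_j:=V_j(Y,\theta(\ball))$ and $W:=W(Y,\theta(\ball))$. Steps 1 and 2 give
\begin{equation}\label{raw}
|\hat g(\theta)+b-\bar g(\theta)|\le C\epsilon+\frac C{\sqrt n}\sum_{j=0}^J(j+1)\,\zeta_j\,t_j^2\sqrt{V_j}.
\end{equation}

\emph{Step 4: the choice of $n$.} Suppose $\alpha<1$ and take $n=\epsilon^{-2}$. By \eqref{width}, $t_j^2\sqrt{V_j}\le t_j^{1-\alpha}W^\alpha$. So the last term of \eqref{raw} is at most $C\epsilon\zeta W^\alpha$, where $\zeta:=\sum_j(j+1)t_j^{1-\alpha}\zeta_j$. By \eqref{zeta}, each fixed $L^q$ norm of $\zeta_j$ is $\mathcal{O}(j+1)$. Hence each moment of $\zeta$ is bounded independently of $J$. Young's inequality gives $C\zeta W^\alpha\le\eta W+C_\eta\zeta^{1/(1-\alpha)}$, which proves \eqref{estimate}.

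Suppose $\alpha\ge1$. Now $t_j^2\sqrt{V_j}$ is at most $C\tau^{1-\alpha}W$, and also at most $2^{Jd/2}$. Write $\zeta_j\le a(J+1)+(\zeta_j-a(J+1))_+$ for a constant $a$. By \eqref{zeta}, the positive part has mean at most $e^{(C-a)(J+1)}$. For large $a$, the contribution of the positive parts to \eqref{raw} is thus bounded by a variable that does not depend on $\theta$ and has mean at most $C\epsilon$. The rest of the sum contributes at most $C(J+1)^3\tau^{1-\alpha}W/\sqrt n$. This is at most $\eta\epsilon W$ for $n=C_\eta n(\epsilon)$.
\end{proof}

\subsection{Shrinkage of the localization sets}

Let $Z_k$ be the variable $Z$ of Proposition \ref{prop:estimate} at iteration $k$, and from now on put $Z:=\epsilon+\sum_{k=1}^KZ_k$. The arguments of this subsection hold for every realization. Subtracting a constant from $g$, we assume $g^*=0$. Adding a constant to $\hat g_k$ changes neither $\hat\theta_k$ nor $Y_k$, so we also assume
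\begin{equation}\label{accuracy}
|\hat g_k-\bar g|\le\omega_k+Z\quad\text{on }\Theta(Y_{k-1}).
\end{equation}
Define
$$S:=\{x\in Y_0:g(x)\le\epsilon\},\qquad\Delta_k:=Z+\min_{\Theta(Y_{k-1})}(\bar g+\omega_k),\qquad H_k:=\tfrac12(Y_k+\hat x_k).$$
Note that $\hat x_k\in H_k\subset Y_k\subset Y_{k-1}$.

\begin{lemma}\label{lem:step}
There are constants $C_1,C_2\ge1$, independent of $\eta$, with the following properties.
\begin{enumerate}
\item[(a)] $g\le C_1\Delta_k$ on $H_k$.
\item[(b)] $\Delta_{k+1}\le C\Delta_k$ for $k<K$.
\item[(c)] If $S\subset Y_{k-1}$ and $\Delta_k\ge6Z$, then $S\subset Y_k$,
$$\Delta_k\le C_2\,\eta\epsilon W(Y_{k-1},Y_k)\qquad\text{and}\qquad\rho_i(Y_k)\le\frac{2C_1\Delta_k}\epsilon\rho_i(S)\quad\forall i.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u:=\bar g(\hat\theta_k)+\omega_k(\hat\theta_k)$, so that $u\ge\Delta_k-Z$. By \eqref{accuracy} and $\bar g\ge0$,
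\begin{equation}\label{mu}
u-Z\le\mu_k\le\min_{\Theta(Y_{k-1})}(\bar g+3\omega_k)+Z\le3\Delta_k-2Z.
\end{equation}

(a) Jensen's inequality gives $g(\hat x_k)\le u\le3\Delta_k$. By \eqref{scaling}, $\omega_k(\theta^x)\le C\omega_k(\hat\theta_k)\le Cu$. Hence every $x$ that passes the test in \eqref{test} satisfies
$$g\big(\tfrac12(x+\hat x_k)\big)\le\bar g(\theta^x)\le\mu_k+2\omega_k(\theta^x)+Z\le C\Delta_k.$$
Convexity extends the bound to all $x\in Y_k$.

(b) Let $\theta\in\Theta(Y_k)$ describe the John ellipsoid of $H_k$. Then $\bar g(\theta)\le C_1\Delta_k$ by (a). Lemma \ref{lem:john} and \eqref{scaling} give $\omega_{k+1}(\theta)\le C\epsilon W(Y_k,Y_k)\le C\epsilon$. The claim follows from $\epsilon\le Z\le\Delta_k$.

(c) Now $u\ge5Z$. For $x\in S$, convexity gives $\bar g(\theta^x)\le(\epsilon+u)/2$. So, by \eqref{accuracy} and \eqref{mu},
$$\hat g_k(\theta^x)-\omega_k(\theta^x)\le\tfrac12(\epsilon+u)+Z\le u-Z\le\mu_k.$$
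Thus $S\subset Y_k$. For $h\in(0,1]$, the set $Q_h:=x^*+h(H_k-x^*)$ lies in $Y_k$. Its inner radii are $\frac h2\rho_i(Y_k)$, and $g\le hC_1\Delta_k$ on it. Take $h=1/(2C_1)$ and let $\theta$ describe the John ellipsoid of $Q_h$. Then
$$\Delta_k\le Z+\bar g(\theta)+\omega_k(\theta)\le\tfrac16\Delta_k+\tfrac12\Delta_k+C\eta\epsilon W(Y_{k-1},Y_k),$$
which proves the first inequality. For $h=\epsilon/(C_1\Delta_k)$ we have $Q_h\subset S$, which proves the second.
\end{proof}

Part (c) says that an iteration which ends with a large error must shrink the set, but cannot shrink it past $S$. We now show that this cannot happen $K$ times.

\begin{proposition}\label{prop:potential}
Let $\eta:=1/(2eC_1C_2)$. Then $\Delta_k<6Z$ for some $k\le K$.
\end{proposition}

\begin{proof}
Suppose not. By induction, Lemma \ref{lem:step}(c) applies to every $k\le K$. Put
$$u_i^k:=\ln\frac1{\rho_i(Y_k)\vee\tau},\qquad a_i:=\ln\frac e{\rho_i(S)\vee\tau},\qquad\ell:=\ln\frac e\tau,\qquad\Phi_i^k:=u_i^k+\alpha a_i.$$
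The inclusions $S\subset Y_K\subset\cdots\subset Y_0\subset\ball$ give $0\le u_i^0\le\cdots\le u_i^K<a_i\le\ell$. Hence
\begin{equation}\label{total}
\frac{\Phi_i^0}{\Phi_i^K}>\frac\alpha{1+\alpha}=\beta^K\qquad\forall i.
\end{equation}

Fix $k$ and let $M:=2eC_1\Delta_k/\epsilon\ge e$. By Lemma \ref{lem:step}(c) and the choice of $\eta$,
\begin{equation}\label{M}
M\le W(Y_{k-1},Y_k),\qquad a_i\le u_i^k+\ln M\quad\forall i.
\end{equation}
Let $j$ attain the maximum in the definition of $W(Y_{k-1},Y_k)$. Set
$$\lambda:=\ln(1/t_j),\qquad\Lambda:=(\lambda+\ln M)\wedge\ell,\qquad y_i:=(u_i^k\wedge\lambda)-(u_i^{k-1}\wedge\lambda).$$
Then $0\le y_i\le\lambda<\Lambda$ and $\sum_iy_i=\ln V_j(Y_{k-1},Y_k)$. Take logarithms in the first inequality of \eqref{M}. Since $\alpha_0(\alpha-\alpha_0)=\alpha-\alpha_0$, we get
\begin{equation}\label{progress}
\frac12\sum_{i=1}^dy_i\ge\lambda+\alpha_0(\lambda+\ln M)+(\alpha-\alpha_0)\ell\ge\lambda+\alpha\Lambda.
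\end{equation}

We claim that, for every $i$,
\begin{equation}\label{share}
1-\frac{\Phi_i^{k-1}}{\Phi_i^k}=\frac{u_i^k-u_i^{k-1}}{u_i^k+\alpha a_i}\ge\frac{y_i}{\lambda+\alpha\Lambda}.
\end{equation}
This is clear if $y_i=0$. Otherwise $u_i^{k-1}<\lambda$. With $\delta:=(u_i^k-\lambda)_+$, we then have $u_i^k-u_i^{k-1}=y_i+\delta$ and $u_i^k\le\lambda+\delta$. Also $a_i\le\Lambda+\delta$, by \eqref{M} and $a_i\le\ell$. Therefore
$$\frac{u_i^k-u_i^{k-1}}{u_i^k+\alpha a_i}\ge\frac{y_i+\delta}{\lambda+\alpha\Lambda+(1+\alpha)\delta}\ge\frac{y_i}{\lambda+\alpha\Lambda},$$
where the last step uses $(1+\alpha)y_i\le\lambda+\alpha\Lambda$. This proves \eqref{share}.

By \eqref{progress} and \eqref{share}, $\sum_i\Phi_i^{k-1}/\Phi_i^k\le d-2$. The inequality of arithmetic and geometric means gives $\prod_i\Phi_i^{k-1}/\Phi_i^k\le\beta^d$. Multiplying over $k$ yields $\prod_i\Phi_i^0/\Phi_i^K\le\beta^{Kd}$, which contradicts \eqref{total}.
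\end{proof}

\subsection{Iteration and oracle complexity}

\begin{theorem}\label{thm:upper}
Let $d\ge3$ and $K\ge1$. For all $X$ and $\varphi$,
$$\Ncv(\epsilon)\le\begin{cases}C\epsilon^{-2}&\text{if }(1-2/d)^K<1/2,\\ C\epsilon^{-1-\alpha}\ln^6(\epsilon^{-1})&\text{otherwise.}\end{cases}$$
\end{theorem}

\begin{proof}
Algorithm \ref{alg:convex} makes at most $Cn(\epsilon)$ calls. Proposition \ref{prop:potential} and Lemma \ref{lem:step}(a)--(b) give $g(\hat x_K)-g^*\le C_1\Delta_K\le CZ$. Proposition \ref{prop:estimate}, applied at each iteration conditionally on the past, gives $\esp Z\le C\epsilon$. It remains to replace $\epsilon$ by $\epsilon/C$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $K\ge1$, $X=\re^d$ and $\varphi\equiv0$. For every integer $\nu\ge2$ there is $C=C(\nu)$ such that
$\Ncv(\epsilon)\ge C^{-1}\epsilon^{-1-\alpha+d/\nu}$ for all small $\epsilon$.
\end{theorem}

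\begin{proof}
Constants may depend on $\nu$. It suffices to build instances with $\nabla f(x^*)=0$ for which $\norm{x^*}$, $\sigma(x^*)$ and $\esp[\mathsf{L}(\xi)^2]$ are at most $C$. Rescaling $x$ and $F$ then gives Assumption \ref{assump} and changes $\epsilon$ by a constant factor.

\emph{Step 1: the objective.} Set
$$\gamma:=\sqrt{2^{\nu+1}\epsilon},\qquad h:=\gamma^{1/\nu}\le\tfrac1{10},\qquad r_j:=h^j,\qquad\gamma_j:=2^{-j}\gamma.$$
Let $z_0:=0$ and $z_{j+1}:=z_j+r_jw_j$, where $w_0,\ldots,w_{\nu-1}$ are independent and uniform on $\ball$. Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Define
$$\psi_j(x):=\gamma_j\sqrt{r_j^2+\norm{x-z_j}^2},\qquad
P_j:=\gamma_jr_j\,\chi\Big(4+\frac{\psi_{j+1}-\psi_j}{\gamma_jr_j}\Big),\qquad f_j:=\psi_0+\sum_{i<j}P_i.$$
If $\norm{x-z_j}=\varrho r_j$, the argument of $\chi$ lies between $(5-\varrho)/2$ and $(10-\varrho)/2$. Hence $P_j=0$ outside $B(z_j,10r_j)$, and $P_j-(\psi_{j+1}-\psi_j)$ is constant on $B(z_j,3r_j)$.

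We show by induction that $f_j$ is convex and that $f_j-\psi_j$ is constant on $B(z_j,11r_j)$. This is clear for $j=0$; assume it for $j$. Outside $B(z_j,10r_j)$ we have $f_{j+1}=f_j$. On $B(z_j,11r_j)$, the function $f_{j+1}$ equals $\psi_j+P_j$ up to a constant. Since $0\le\chi'\le1$, this is a convex and coordinatewise nondecreasing function of the pair $(\psi_j,\psi_{j+1})$. So $\nabla^2f_{j+1}\succeq0$ everywhere. Finally, $f_{j+1}-\psi_{j+1}$ is constant on
$$B(z_j,3r_j)\supset B(z_{j+1},2r_j)\supset B(z_{j+1},11r_{j+1}).$$

Take $f:=f_\nu$. It agrees with $\psi_\nu$ up to a constant on $B(z_\nu,2r_{\nu-1})$. Thus $x^*=z_\nu\in2\ball$ and, by convexity and $r_\nu=\gamma$,
\begin{equation}\label{far}
\norm{x-z_\nu}\ge\tfrac12r_{\nu-1}\quad\Longrightarrow\quad f(x)-f(x^*)\ge\gamma_\nu\big(\tfrac12r_{\nu-1}-r_\nu\big)\ge2^{-\nu}\gamma^2=2\epsilon.
\end{equation}

\emph{Step 2: the oracle.} Let $q_j:=(\gamma/r_{j+1})^2\le1$ for $0\le j<\nu$. Let $\xi=(\xi^{(j)})_{j<\nu}$ have independent Bernoulli entries with means $q_j$, and set
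$$F(x,\xi):=\psi_0(x)+\sum_{j<\nu}\frac{\xi^{(j)}}{q_j}P_j(x).$$
Then $\esp F=f$. From $\norm{\nabla\psi_j}\le\gamma_j$ and $\norm{\nabla^2\psi_j}\le\gamma_j/r_j$ we get $\norm{\nabla P_j}+\norm{\nabla^2P_j}\le C\gamma/r_{j+1}=C\sqrt{q_j}$. So $\norm{\nabla F}$ and $\norm{\nabla^2F}$ are bounded everywhere by $\mathsf{L}(\xi):=1+C\sum_j\xi^{(j)}/\sqrt{q_j}$, and $\esp[\mathsf{L}(\xi)^2]\le C$.

\emph{Step 3: a censored run.} The numbers $s_k:=\alpha(\beta^{-k}-1)$ increase from $s_0=0$ to $s_K=1$ and satisfy
\begin{equation}\label{recursion}
(d-2)s_k-ds_{k-1}=2\alpha.
\end{equation}
Put $j_k:=\lfloor(\nu-1)s_k\rfloor$. Then $j_K=\nu-1$ and $\gamma^{s_k}\le r_{j_k}\le h^{-2}\gamma^{s_k}$.

Consider a $K$-iteration method with at most $n$ calls. In its \emph{censored run}, we answer the calls of iteration $k$ after deleting from $F$ all terms with $j\ge j_k$. We use the same seed, centers and samples as in the true run. The calls of iteration $k$ in the censored run are determined by the seed, the centers $z_0,\ldots,z_{j_{k-1}}$ and the entries $\xi_i^{(j)}$ with $j<j_{k-1}$. Condition on these variables.

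A deleted term $j\ge j_k$ affects a call $(x,i)$ only if $\xi_i^{(j)}=1$ and $z_j\in B(x,10r_j)$. These two events are conditionally independent. The first has probability $q_j$, even if sample $i$ has been used before. The second has probability at most $(10r_j/r_{j_{k-1}})^d$. Indeed, this bound is trivial for $j=j_{k-1}$, and for larger $j$ the center $z_j$ contains the independent summand $r_{j_{k-1}}w_{j_{k-1}}$. By \eqref{recursion}, a given call is affected with probability at most
$$\sum_{j\ge j_k}q_j\Big(\frac{10r_j}{r_{j_{k-1}}}\Big)^d\le Ch^{-2}\gamma^2\,\frac{r_{j_k}^{d-2}}{r_{j_{k-1}}^d}\le Ch^{-2d}\gamma^{2+2\alpha}\le C\epsilon^{1+\alpha-d/\nu}.$$

The two runs coincide unless some call of the censored run is affected. If $n\le(8C)^{-1}\epsilon^{-1-\alpha+d/\nu}$, they therefore coincide with probability at least $7/8$. The censored run and $z_{\nu-1}$ are jointly independent of $w_{\nu-1}$. So the censored output lies in $B(z_\nu,r_{\nu-1}/2)$ with probability at most $2^{-d}\le1/8$. By \eqref{far}, the expected gap of the true run is at least $\frac34\cdot2\epsilon>\epsilon$. The same then holds for some fixed choice of the centers.
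\end{proof}

\begin{corollary}\label{cor:convex}
On the smooth convex class, a near optimal oracle complexity is attainable in $K$ iterations if and only if $K\ge K_d$. If $d\ne4$, the same is true of the optimal complexity $\mathcal{O}(\epsilon^{-2})$.
\end{corollary}

\begin{proof}
We have $K\ge K_d$ exactly when $\alpha\le1$. Apply Theorem \ref{thm:upper} in that case, and Theorem \ref{thm:lower} with a large $\nu$ otherwise. The equality $\alpha=1$ means $d/(d-2)=2^{1/K}$. Since $2^{1/K}$ is irrational for $K\ge2$, it occurs only for $K=1$ and $d=4$.
\end{proof}

For $d=4$, two iterations give $\mathcal{O}(\epsilon^{-2})$. We do not know whether a single iteration must lose a logarithmic factor.

\begin{remark}[Constants for the smooth convex case]
Undoing the normalization, the first bound of Theorem \ref{thm:upper} becomes $C(d)\,[LD^2+(\sigma_*+G)D]^2\epsilon^{-2}$. If $L,D,\sigma_*,G$ are unknown, one may run the method with each of them replaced by $\ln\epsilon^{-1}$. For every fixed problem and all small $\epsilon$, it is then near optimal with $K_d$ iterations.
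\end{remark}

\begin{remark}[One point per sample]\label{rem:single}
Suppose each sample may be used in only one call, as in the methods of \cite{JT}. Keep the function $f$ of Theorem \ref{thm:lower}, but take $F(x,\xi):=f(x)+\langle\xi,x\rangle$ with $\xi$ standard Gaussian, and $s_k:=k/K$. Let the censored run answer iteration $k$ with $\nabla f_{j_k}(x)+\xi_i$. By the chain rule, the relative entropy of the censored run with respect to the true run, centers included, is at most
$$Cn\gamma^2\max_k(r_{j_k}/r_{j_{k-1}})^d\le Cn\,\epsilon^{1+d/(2K)-d/\nu}.$$
Pinsker's inequality now replaces the coupling and shows that $n\ge C^{-1}\epsilon^{-1-d/(2K)+d/\nu}$. Near optimality thus requires $K\ge\lceil d/2\rceil$, which exceeds $K_d$ for every $d\ge3$. So a second evaluation of each sample saves iterations, while by Theorem \ref{thm:lower} further evaluations save none.
\end{remark}

\begin{remark}[Convex samples]\label{rem:convex}
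The functions $F(\cdot,\xi)$ in Theorem \ref{thm:lower} need not be convex. If their convexity is added to Assumption \ref{assump}, Theorem \ref{thm:upper} and all of Section \ref{sec:strong} remain valid. The answer to (\textsf{Q}) on the convex class then lies between $\lceil d/4\rceil$, by \eqref{exact} below, and $K_d$. We have not determined it.
\end{remark}

\section{Smooth strongly convex optimization with multiplicative noise}\label{sec:strong}

Now $f$ is $c$-strongly convex. We normalize $D=1$, fix $\eta\in(0,1)$ and set
$$h:=\big(\eta\sqrt{\epsilon/c}\big)^{1/K},\qquad R_k:=h^k,\qquad\ell:=\ln(\epsilon^{-1}).$$
Constants may depend on $\eta$ and on all the known data. Strong convexity allows us to localize with cubes and to estimate the gradient directly.

\begin{algorithm}[h]
\caption{Multilevel gradient estimation on shrinking cubes}\label{alg:strong}
\begin{algorithmic}[1]
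\STATE INITIALIZATION: $\hat x_0:=0$.
\STATE ITERATIVE STEP ($k=1,\ldots,K$): Let $Q_k:=\hat x_{k-1}+[-R_{k-1},R_{k-1}]^d$. With one batch of fresh samples, compute the field $v_k$ of Proposition \ref{prop:field} and an estimate $b_k$ of $\nabla f(\hat x_{k-1})$. For $k<K$, $b_k$ is the coordinatewise truncated mean of $\lceil C\ell^2R_k^{-2}\rceil$ gradients. For $k=K$, it is the plain mean of
$$n_0:=\Big\lceil\frac{(\sigma_*+LR_{K-1})^2}{2c(1-\eta)^2\epsilon}\Big\rceil$$
gradients. Choose $\hat x_k\in X\cap\ball\cap Q_k$ such that
\begin{equation}\label{vi}
\langle b_k+v_k(\hat x_k),x-\hat x_k\rangle+\varphi(x)-\varphi(\hat x_k)\ge0\qquad\forall x\in X\cap\ball\cap Q_k.
\end{equation}
\STATE OUTPUT: $\hat x_K$.
\end{algorithmic}
\end{algorithm}

The set $X\cap\ball\cap Q_k$ is compact and convex, and it contains $\hat x_{k-1}$. Since $v_k$ is continuous, Brouwer's theorem gives a fixed point of the proximal gradient map on this set, and such a point solves \eqref{vi}.

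\subsection{Derivation of error bounds}

\begin{proposition}\label{prop:field}
One iteration with at most $C\ell^2h^{-d}$ calls yields a continuous $v_k:Q_k\to\re^d$ such that, with probability at least $1-\epsilon^2$,
\begin{equation}\label{field}
\sup_{x\in Q_k}\norm{v_k(x)-\nabla f(x)+\nabla f(\hat x_{k-1})}\le cR_k/4.
\end{equation}
If \eqref{field} holds and $x^*\in Q_k$, then $E_k:=\norm{b_k-\nabla f(\hat x_{k-1})}+cR_k/4$ satisfies
\begin{equation}\label{strong:error}
\norm{\hat x_k-x^*}\le\frac{2E_k}c,\qquad g(\hat x_k)-g^*\le\frac{E_k^2}{2c}.
\end{equation}
\end{proposition}

\begin{proof}
Subdivide $Q_k$ dyadically down to depth $J:=\lceil\log_2(a/h)\rceil$, where $a$ is a constant chosen below. Consider a cube of depth $j\ge1$ with center $x$, whose parent has center $x'$. Estimate $\nabla f(x)-\nabla f(x')$ by the coordinatewise truncated mean of
$$m_j:=\lceil\ell^2\,2^{5(J-j)/2}\rceil$$
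independent copies of $\nabla F(x,\xi)-\nabla F(x',\xi)$. By \eqref{lipschitz}, Lemma \ref{lem:mean} applies with $v=CR_{k-1}2^{-j}$. Since $d\ge3$, the number of calls is $2\sum_j2^{jd}m_j\le C\ell^22^{Jd}$.

For small $\epsilon$ there are at most $\epsilon^{-d}$ cubes. By Markov's inequality and a union bound, with probability at least $1-\epsilon^2$, every estimate at every depth $j$ has error at most
$$C\ell R_{k-1}2^{-j}/\sqrt{m_j}\le CR_{k-1}2^{-J}2^{-(J-j)/4},$$
with $C$ independent of $a$. On each cube of depth $J$, add up the estimates along its chain of ancestors. Let $v_k(x)$ be the average of this piecewise constant field over $Q_k\cap B(x,R_{k-1}2^{-J})$. Then $v_k$ is continuous. As $\nabla f$ is Lipschitz, the left side of \eqref{field} is at most $CR_{k-1}2^{-J}\le CR_k/a$. A large $a$ gives \eqref{field}.

Strong convexity and \eqref{vi} with $x=x^*$ yield
$$g(\hat x_k)-g^*+\frac c2\norm{\hat x_k-x^*}^2\le\langle b_k+v_k(\hat x_k)-\nabla f(\hat x_k),x^*-\hat x_k\rangle\le E_k\norm{\hat x_k-x^*}.$$
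Both inequalities in \eqref{strong:error} follow.
\end{proof}

\subsection{Iteration and oracle complexity}

\begin{theorem}\label{thm:strong}
Let $d\ge3$ and $K\ge1$. For all $X$ and $\varphi$,
$$\Nsc(\epsilon)\le\begin{cases}(1+o(1))\,\sigma_*^2/(2c\epsilon)&\text{if }K>d/2,\\ C\epsilon^{-d/(2K)}\ln^2(\epsilon^{-1})&\text{if }K\le d/2.\end{cases}$$
For $X=\re^d$ and $\varphi\equiv0$, the first bound is an asymptotic equality. Moreover, for every $K$,
\begin{equation}\label{exact}
\Nsc(\epsilon)\ge C^{-1}\epsilon^{-d/(2K)},
\end{equation}
even if the oracle is exact. In particular, a near optimal oracle complexity is attainable if and only if $K\ge\lceil d/2\rceil$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} All iterates lie in $\ball$, where $\esp\norm{\nabla F(x,\xi)}^2\le C$. So for $k<K$, Lemma \ref{lem:mean} gives $\norm{b_k-\nabla f(\hat x_{k-1})}\le cR_k/4$ with probability at least $1-\epsilon^2$. By \eqref{strong:error} and induction, $\norm{\hat x_k-x^*}\le R_k$ for all $k<K$ with probability at least $1-2K\epsilon^2$.

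Condition on a history with this property. By \eqref{growth} and the choice of $n_0$, the conditional $L^2$ norm of $E_K$ is at most
$$(1-\eta)\sqrt{2c\epsilon}+\tfrac14\eta\sqrt{c\epsilon}\le(1-\tfrac\eta2)\sqrt{2c\epsilon}.$$
On the exceptional events, including the failure of \eqref{field} for $k=K$, we use $g-g^*\le C$ on $X\cap\ball$. Then \eqref{strong:error} gives
$$\esp[g(\hat x_K)-g^*]\le(1-\tfrac\eta2)^2\epsilon+C\epsilon^2\le\epsilon.$$
The number of calls is at most $n_0+C\ell^2(\epsilon^{-d/(2K)}+\epsilon^{-1+1/K})$. This proves the bound for $K\le d/2$. If $K>d/2$, the second term is $o(\epsilon^{-1})$. Also $K\ge2$, so $R_{K-1}\to0$. Hence $\limsup_{\epsilon\to0}\epsilon\,\Nsc(\epsilon)\le\sigma_*^2/(2c(1-\eta)^2)$, and $\eta$ is arbitrary.

\emph{Lower bounds.} Lemma \ref{lem:stat} gives the asymptotic equality. To prove \eqref{exact}, redefine $h:=(64\epsilon/c)^{1/(2K)}\le1/2$ and put $r_j:=h^j/2$. Let $z_0:=0$ and $z_{j+1}:=z_j+r_jw_j$, with $w_0,\ldots,w_K$ independent and uniform on $\ball$. Fix a smooth function $\chi$ on $\re^d$ that equals $1$ on $\ball$ and vanishes outside $2\ball$. For a constant $a>2$, set
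$$F(x,\xi):=f(x):=\frac{L+c}2\bigg[\frac12\norm{x}^2-\sum_{j=0}^K\chi\Big(\frac{x-z_j}{ar_j}\Big)\langle z_{j+1}-z_j,x-z_j\rangle\bigg].$$
Each term of the sum has Hessian of norm at most $C/a$. So $cI\preceq\nabla^2f\preceq LI$ for large $a$. All the cut-off factors equal $1$ near $z_{K+1}$, so $\nabla f(z_{K+1})=0$ and $x^*=z_{K+1}\in\ball$.

As in Theorem \ref{thm:lower}, censor iteration $k$ by deleting the terms with $j\ge k$. Its calls are then determined by the seed and $z_0,\ldots,z_{k-1}$. Each of them is affected by a deleted term with probability at most $\sum_{j\ge k}(2ar_j/r_{k-1})^d\le Ch^d$. With at most $h^{-d}/(8C)$ calls, the true and censored runs coincide with probability at least $7/8$. The censored run and $z_K$ are jointly independent of $w_K$. Hence the true output is at distance at least $r_K/2$ from $x^*$ with probability at least $3/4$. On this event the gap is at least $cr_K^2/8=2\epsilon$, which proves \eqref{exact}.
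\end{proof}

\begin{remark}[Constants for the strongly convex case]
For $K>d/2$, the numbers $d$, $L$, $D$ and $G$ enter only the lower order terms. All but a vanishing fraction of the calls are made at the single point $\hat x_{K-1}$. The paired samples then transfer this one accurate gradient to a neighborhood of the solution. No second derivative of $f$ is required.
\end{remark}

\section*{Appendix: proofs of Lemmas \ref{lem:mean} and \ref{lem:stat}}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Let $S_i:=T_i\mathbf{1}\{|T_i|\le v\sqrt n\}/(v\sqrt n)$. Then $|S_i|\le1$, $\esp S_i^2\le1/n$ and $\sum_iS_i=\sqrt n\,\hat T/v$. From $e^s\le1+s+s^2$ on $[-1,1]$ we get $\esp\exp(\pm\sum_i(S_i-\esp S_i))\le e$. The bias satisfies $|\esp\hat T-\esp T_1|\le\esp T_1^2/(v\sqrt n)\le v/\sqrt n$, which costs one more factor $e$. Adding the bounds for the two signs proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stat}]
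For $0<\mu\le L$ and $|a|\le\mu D$, take $F(x,\xi):=\frac\mu2\norm{x}^2-\xi x_1$ with $\xi\sim N(a,\sigma_*^2)$. Assumption \ref{assump} holds, and the gap at $\hat x$ is at least $(\mu\hat x_1-a)^2/(2\mu)$. A method with $n$ calls sees at most $n$ samples. Apply the van Trees inequality \cite{GiL} with the squared cosine prior on $[-\mu D,\mu D]$. It states that the Bayes mean squared error of any estimator of $a$ from $n$ samples is at least $[n/\sigma_*^2+\pi^2/(\mu D)^2]^{-1}$. So tolerance $\epsilon$ requires
$$n\ge\sigma_*^2\Big(\frac1{2\mu\epsilon}-\frac{\pi^2}{\mu^2D^2}\Big).$$
Take $\mu=4\pi^2\epsilon/D^2$ for the first claim and $\mu=c$ for the second.
\end{proof}

\end{document}
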